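\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Js}{J_{\rm soc}}
\newcommand{\lift}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of Asymptotic Social Optimality for Distributed Mean Field Control with Clusters of Comparable Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Liang, Wang and Zhang on distributed control of linear quadratic mean field systems whose agents form finitely many clusters on a directed graph. A completion of squares expresses the optimality loss exactly through the estimation errors, and Gronwall's inequality bounds these errors. The loss per agent is at most $C/N_{\min}$, where $N_{\min}$ is the smallest cluster size; the original rate is $1/\sqrt{N_{\min}}$. The constant $C$ depends on the cluster sizes only through a bound on the feedback gains, so it is uniform when the cluster proportions are fixed or bounded away from zero. An example shows that the new rate is sharp, and that neither rate holds uniformly over all proportions.
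\end{abstract}

\section{Introduction}
Mean field methods replace the interaction in a large population by a few aggregate quantities. They were developed for games in \cite{LL,HCM07} and applied to linear quadratic (LQ) social optimization in \cite{HCM12,WZZ}. Liang, Wang and Zhang \cite{LWZ} treat a population of $N$ agents in $K$ clusters, where each cluster observes its neighbors in a graph and estimates the average states of the remaining clusters. Their main result \cite[Theorem 3]{LWZ} states that using these estimates in the optimal centralized feedback costs $O(1/\sqrt{N_{\min}})$ per agent, where $N_{\min}$ is the smallest cluster size.\footnote{$N_{\min}$ is written $C_1$ in \cite{LWZ}. The same authors have a journal paper \cite{LWZ25} on this problem, whose full text we have not seen. All comparisons here refer to \cite{LWZ}, which states its intermediate results without proofs.}

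Such bounds are usually obtained by comparing two closed-loop systems. The route in \cite{LWZ} characterizes the centralized optimum by forward-backward stochastic differential equations and decouples them. It then bounds the estimation errors relative to both closed loops, bounds moments of the states, splits the cost in two, and shows that one part is the same for both controllers. The closest earlier work is that of Arabneydi and Mahajan \cite{AM}, who obtain a loss of order $1/N_{\min}$ in discrete time when all agents observe the same set of averages; see \cite{AA} for continuous time. These papers also follow the errors along both closed loops. For homogeneous agents with more general noise, Huang and Yang \cite{HY} find the optimum from the $N$-agent Riccati equation, compute the decentralized cost separately, and obtain a loss of order $1/N$.

In this paper, only the distributed closed loop is analyzed. Completing the square proves that the centralized feedback is optimal, and the same identity gives the loss of every other control. For the distributed controller this loss is a quadratic form in the estimation errors, which satisfy a closed linear equation. No adjoint equation, comparison of trajectories, or state bound uniform in $N$ is needed. The tools are not new. Using the identity with an estimated state is the classical argument for the separation theorem \cite[Ch.~8]{Astrom}, and the rules \eqref{rules} below are a matrix form of the splitting into averages and deviations in \cite{AM} and \cite[Lemma 2]{LWZ}. Our contributions are the following.
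\begin{itemize}
\item For the model and the controller of \cite{LWZ}, with independent initial states and any graph, we prove that the loss per agent is at most $C/N_{\min}$. Here $C$ depends only on the model data and a bound on the gains, and it is uniform when the cluster proportions are bounded away from zero. The only result we quote from control theory is the solvability of the standard Riccati equation.
\item The statement in \cite{LWZ} does not specify whether its implied constant may depend on the proportions. We show by an example that it must: without a restriction on them, the loss per agent can tend to infinity as $N_{\min}\to\infty$. The example also shows that the rate $1/N_{\min}$ is sharp. It plays no part in the proof of the upper bound.
\end{itemize}

Section \ref{sec:model} describes the model. Section \ref{sec:central} proves the cost identity. Section \ref{sec:dist} deduces the main theorem and gives the example, and Section \ref{sec:end} concludes.

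Notations: $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|x|_M^2=x^\top Mx$. The symbols $\mathrm{vec}$ and $\mathrm{rows}$ stack vectors and matrices vertically, and $\mathrm{diag}$ forms a block diagonal matrix. Time arguments are often omitted.

\section{Problem Formulation}\label{sec:model}

\subsection{Network topology}
The agents $1,\dots,N$ are partitioned into clusters $\mathcal I_1,\dots,\mathcal I_K$ of sizes $N_q\ge1$. Put
\[
\pi_q=N_q/N,\qquad \pi_{\min}=\min_q\pi_q,\qquad N_{\min}=\min_qN_q .
\]
The clusters are the nodes of a directed graph with real weights $m_{qp}$. Cluster $q$ receives information from the clusters in $\mathcal N_q\subseteq\{1,\dots,K\}$. These sets are arbitrary; in particular, $\mathcal N_q$ need not contain $q$.

\subsection{Dynamics and costs}
For $\mathbf x=\mathrm{vec}(x_1,\dots,x_N)$, write $x^K_q=N_q^{-1}\sum_{i\in\mathcal I_q}x_i$ and $x^K=\mathrm{vec}(x^K_1,\dots,x^K_K)$. Agent $i\in\mathcal I_q$ has state $x_i\in\mathbb R^n$, control $u_i\in\mathbb R^m$ and dynamics
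\begin{equation}\label{dyn}
dx_i=(A_qx_i+B_qu_i+\bar G_qx^K)\,dt+\Sigma_q\,dw_i,\qquad x_i(0)=x_{i0}.
\end{equation}
The social cost is
\begin{equation}\label{cost}
\Js(\mathbf u)=\sum_{q}\sum_{i\in\mathcal I_q}\E\Big\{\int_0^T\big(|x_i-\bar\Gamma_qx^K|^2_{Q_q}+|u_i|^2_{R_q}\big)dt+|x_i(T)-\bar\Gamma_qx^K(T)|^2_{H_q}\Big\}.
\end{equation}
All matrices are constant, $Q_q\ge0$, $H_q\ge0$, $R_q>0$, and
\[
\bar G_q=\tfrac1K(m_{q1}G_q,\dots,m_{qK}G_q),\qquad
\bar\Gamma_q=\tfrac1K(m_{q1}\Gamma_q,\dots,m_{qK}\Gamma_q).
\]
The process $\mathbf w=\mathrm{vec}(w_1,\dots,w_N)$ is a standard $N$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and the initial states are $\mathcal F_0$-measurable. As in \cite{LWZ}, we assume the following.

(A1) The vectors $x_{i0}$ are independent, $\E x_{i0}=\bar m_q$ for $i\in\mathcal I_q$, and $\E|x_{i0}|^2\le C_0$, where $C_0$ does not depend on $N$.

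By \emph{model data} we mean $K$, $T$, $C_0$ and the matrices above. The cluster sizes are not included.

\subsection{Main problems}
A control is \emph{admissible} if it is $(\mathcal F_t)$-progressively measurable and square integrable. It is \emph{distributed} if, in addition, each $u_i$, $i\in\mathcal I_q$, is adapted to the states and noises of agent $i$ and of the agents in the clusters $p\in\mathcal N_q$.

\begin{definition}
The \emph{loss per agent} of an admissible control $\mathbf u$ is
\[
\Delta(\mathbf u)=\frac1N\Big(\Js(\mathbf u)-\inf_{\mathbf v\text{ admissible}}\Js(\mathbf v)\Big).
\]
Distributed controls are \emph{asymptotically optimal} along a sequence of populations if their loss per agent tends to zero.
\end{definition}

The two problems are to find the minimizer of $\Js$ and to bound $\Delta$ for the distributed controller of \cite{LWZ}.

\section{Optimal Centralized Controllers}\label{sec:central}

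\subsection{Riccati equations}
Put $W_q=B_qR_q^{-1}B_q^\top$. Let $A,W,Q,H,\Sigma,\Pi$ be the block diagonal matrices with blocks $A_q$, $W_q$, $Q_q$, $H_q$, $\Sigma_q$, $\pi_qI_n$, and let $G=\mathrm{rows}(\bar G_1,\dots,\bar G_K)$ and $\Gamma=\mathrm{rows}(\bar\Gamma_1,\dots,\bar\Gamma_K)$. For $Y\in\mathbb R^{nK\times nK}$ write
\[
Y^*=\Pi^{-1}Y^\top\Pi,\qquad Y_\Gamma=(I-\Gamma)^*Y(I-\Gamma).
\]
The gains are determined by
\begin{subequations}\label{ric}
\begin{align}
\dot P+A^\top P+PA-PWP+Q&=0,&P(T)&=H,\label{ricP}\\
\dot S+(A+G)^*S+S(A+G)-SWS+Q_\Gamma&=0,&S(T)&=H_\Gamma.\label{ricS}
\end{align}
\end{subequations}
Set $L=S-P=\mathrm{rows}(\bar L_1,\dots,\bar L_K)$. These are the gains of \cite{LWZ}. Indeed, \eqref{ricP} is equation (10a) there, and \eqref{ricS} minus \eqref{ricP} is equation (10b), with $P^K=P$, $K^K=L$, $\bar Q^K=Q-Q_\Gamma$ and $\bar H^K=H-H_\Gamma$.

\begin{lemma}\label{lem:ric}
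Equations \eqref{ric} have unique solutions on $[0,T]$, and $P=\mathrm{diag}(P_1,\dots,P_K)$. Moreover, $|P(t)|\le c$ and $|L(t)|\le c/\pi_{\min}$, where $c$ depends only on the model data.
\end{lemma}
\begin{IEEEproof}
We use the following classical fact \cite{Kalman}: for any square matrix $\mathsf A$ and symmetric $\mathsf W,\mathsf Q,\mathsf H\ge0$, the equation
\begin{equation}\label{std}
\dot X+\mathsf A^\top X+X\mathsf A-X\mathsf WX+\mathsf Q=0,\qquad X(T)=\mathsf H,
\end{equation}
has a unique solution on $[0,T]$, and $X=X^\top\ge0$. Since $X\mathsf WX\ge0$, variation of constants gives $|X(t)|\le e^{2T|\mathsf A|}(|\mathsf H|+T|\mathsf Q|)$.

Equation \eqref{ricP} has this form and can be solved block by block. Multiplying \eqref{ricS} by $\Pi$ gives \eqref{std} for $X=\Pi S$, with $\mathsf A=A+G$, $\mathsf W=W\Pi^{-1}$, $\mathsf Q=(I-\Gamma)^\top\Pi Q(I-\Gamma)$ and $\mathsf H=(I-\Gamma)^\top\Pi H(I-\Gamma)$. The bounds follow from $|\Pi|\le1$ and $|\Pi^{-1}|=1/\pi_{\min}$.
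\end{IEEEproof}

\subsection{Feedback controllers and the cost identity}

\begin{theorem}\label{thm:id}
Assume (A1). For every admissible control $\mathbf u$, with state $\mathbf x$,
\begin{equation}\label{id}
\Delta(\mathbf u)=\frac1N\sum_q\sum_{i\in\mathcal I_q}\E\int_0^T\big|u_i+R_q^{-1}B_q^\top(P_qx_i+\bar L_qx^K)\big|^2_{R_q}dt.
\end{equation}
In particular, $\Js$ is minimized by the feedback
\begin{equation}\label{uhat}
\hat u_i=-R_q^{-1}B_q^\top(P_q\hat x_i+\bar L_q\hat x^K),\qquad i\in\mathcal I_q.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For $nK\times nK$ matrices $X=\mathrm{diag}(X_1,\dots,X_K)$ and $Y$, define the $nN\times nN$ matrix $\lift XY$ by
\[
(\lift XY\mathbf x)_i=X_q(x_i-x^K_q)+(Yx^K)_q,\qquad i\in\mathcal I_q.
\]
It applies $X$ to the deviations and $Y$ to the averages. As the deviations sum to zero in each cluster,
\[
\mathbf y^\top\lift XY\mathbf x=\sum_q\sum_{i\in\mathcal I_q}(y_i-y^K_q)^\top X_q(x_i-x^K_q)+N(y^K)^\top\Pi Yx^K .
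\]
These two observations give
\begin{equation}\label{rules}
\lift XY\lift{X'}{Y'}=\lift{XX'}{YY'},\qquad \lift XY^\top=\lift{X^\top}{Y^*}.
\end{equation}

Let $\mathbf B,\mathbf R,\boldsymbol\Sigma$ be block diagonal, with blocks $B_q,R_q,\Sigma_q$ for each $i\in\mathcal I_q$. Then \eqref{dyn} reads $d\mathbf x=(\mathbf A\mathbf x+\mathbf B\mathbf u)dt+\boldsymbol\Sigma\,d\mathbf w$ with $\mathbf A=\lift A{A+G}$, and $\mathbf W:=\mathbf B\mathbf R^{-1}\mathbf B^\top=\lift WW$. The vectors $x_i-\bar\Gamma_qx^K$ are the components of $\lift I{I-\Gamma}\mathbf x$, so by \eqref{rules} the state weights in \eqref{cost} are $\mathbf Q=\lift Q{Q_\Gamma}$ and $\mathbf H=\lift H{H_\Gamma}$. By \eqref{rules} again, the two equations \eqref{ric} show that $\mathbf P=\lift PS$ solves \eqref{std} with coefficients $\mathbf A,\mathbf W,\mathbf Q,\mathbf H$. Hence $\mathbf P$ is symmetric, and It\^o's formula for $\mathbf x^\top\mathbf P\mathbf x$ gives
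\[
\Js(\mathbf u)=\E|\mathbf x(0)|^2_{\mathbf P(0)}+\int_0^T\mathrm{tr}(\boldsymbol\Sigma^\top\mathbf P\boldsymbol\Sigma)\,dt+\E\int_0^T|\mathbf u+\mathbf R^{-1}\mathbf B^\top\mathbf P\mathbf x|^2_{\mathbf R}\,dt .
\]
The stochastic integral has mean zero because $\mathbf x$ is square integrable. The first two terms do not depend on $\mathbf u$. Since $(\mathbf P\mathbf x)_i=P_qx_i+\bar L_qx^K$, the last term vanishes for the admissible linear feedback \eqref{uhat}. This proves both claims.
\end{IEEEproof}

\section{Asymptotically Optimal Distributed Controllers}\label{sec:dist}

\subsection{Cluster mean field estimators}
Let $\check{\mathbf x}$ be the state under the distributed controller, and let $\bar x^q\in\mathbb R^{nK}$ be the estimate of $\check x^K$ kept by cluster $q$. Let $D_q$ be the coordinate projection of $\mathbb R^{nK}$ onto the unobserved blocks $p\notin\mathcal N_q$. With $F=A+G-WS$ and $\bar m=\mathrm{vec}(\bar m_1,\dots,\bar m_K)$, the estimator \cite[eq.~(17)]{LWZ} has the integral form
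\begin{equation}\label{est}
\bar x^q(t)=(I-D_q)\check x^K(t)+D_q\Big(\bar m+\int_0^tF\bar x^q\,ds\Big).
\end{equation}
Its error is $\xi^q=\check x^K-\bar x^q$.

\subsection{Distributed controllers}
The controller \cite[eq.~(18)]{LWZ} is
\begin{equation}\label{ucheck}
\check u_i=-R_q^{-1}B_q^\top(P_q\check x_i+\bar L_q\bar x^q),\qquad i\in\mathcal I_q.
\end{equation}
Equations \eqref{dyn}, \eqref{est} and \eqref{ucheck} form a linear stochastic differential equation with bounded coefficients for $(\check{\mathbf x},D_1\bar x^1,\dots,D_K\bar x^K)$. It has a unique solution, whose second moments are bounded on $[0,T]$. Each $D_q\bar x^q$ solves a linear ordinary differential equation with deterministic initial value, driven by the observed averages $(I-D_q)\check x^K$. Thus $\check{\mathbf u}$ is distributed.

\subsection{Asymptotic optimality}

\begin{theorem}\label{thm:main}
Assume (A1), and let $\kappa\ge\max_{0\le t\le T}|L(t)|$. For any graph and any cluster sizes,
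\begin{equation}\label{main}
0\le\frac{\Js(\check{\mathbf u})-\Js(\hat{\mathbf u})}N=\Delta(\check{\mathbf u})
=\sum_q\pi_q\,\E\int_0^T|\bar L_q\xi^q|^2_{W_q}dt\le\frac C{N_{\min}},
\end{equation}
where $C$ depends only on the model data and $\kappa$. In particular, if the proportions $\pi_q$ are fixed or bounded away from zero, then $\check{\mathbf u}$ is asymptotically optimal as $N_{\min}\to\infty$, with loss $O(1/N_{\min})$ and hence $O(1/\sqrt{N_{\min}})$.
\end{theorem}
\begin{IEEEproof}
Write \eqref{ucheck} as
\[
\check u_i=-R_q^{-1}B_q^\top(P_q\check x_i+\bar L_q\check x^K)+R_q^{-1}B_q^\top\bar L_q\xi^q.
\]
Theorem \ref{thm:id} then gives the two equalities in \eqref{main}. Substituting the same expression in \eqref{dyn} and averaging over each cluster gives
\[
d\check x^K=(F\check x^K+\delta)\,dt+\Sigma\,dw^K,\qquad
\delta=\mathrm{vec}(W_1\bar L_1\xi^1,\dots,W_K\bar L_K\xi^K).
\]
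Subtracting \eqref{est}, we obtain a closed equation for the errors:
\begin{equation}\label{err}
\xi^q(t)=D_q\Big(\eta(t)+\int_0^t(F\xi^q+\delta)\,ds\Big),\qquad
\eta(t)=\check x^K(0)-\bar m+\Sigma w^K(t).
\end{equation}
Block $p$ of $\eta(t)$ is the average of the $N_p$ independent centered vectors $x_{i0}-\bar m_p+\Sigma_pw_i(t)$, $i\in\mathcal I_p$. Its second moment is therefore at most $(C_0+T|\Sigma_p|^2)/N_p$. Also,
\[
|F|\le|A+G|+|W|(c+\kappa),\qquad |\delta|^2\le|W|^2\kappa^2\sum_p|\xi^p|^2 .
\]
By \eqref{err} and the Cauchy--Schwarz inequality, $\varphi(t)=\sum_q\E|\xi^q(t)|^2$ satisfies
\[
\varphi(t)\le\frac a{N_{\min}}+a\int_0^t\varphi(s)\,ds,
\]
where $a$ depends only on the model data and $\kappa$. Gronwall's inequality gives $\varphi(t)\le ae^{aT}/N_{\min}$, so \eqref{main} holds with $C=T|W|\kappa^2ae^{aT}$. For the last assertion, take $\kappa=c/\pi_0$ by Lemma \ref{lem:ric}, where $\pi_0>0$ is a lower bound for the proportions.
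\end{IEEEproof}

\subsection{Sharpness and the role of the proportions}
The proof of the main theorem is now complete. We finish by showing that its rate cannot be improved and that its constant cannot be made independent of the proportions.

\begin{proposition}\label{prop:ex}
There are fixed model data with $K=5$, a fixed graph, and initial states satisfying (A1) with the following property. For all integers $\ell\ge1$ and $h\ge2$, the cluster sizes $N_1=\dots=N_4=\ell$ and $N_5=h\ell$ give
\begin{equation}\label{lower}
\Delta(\check{\mathbf u})\ge\frac{\log^2(3h/4)}{3888\,\ell}.
\end{equation}
\end{proposition}

Here $N_{\min}=\ell$. For $h=2$ the proportions are fixed, and the loss has exact order $1/N_{\min}$. For $h=2^\ell$ the loss tends to infinity with $N_{\min}$. Thus \cite[Theorem 3]{LWZ} would be false if its constant were understood to be uniform over all proportions.

\begin{IEEEproof}
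Take $n=2$, $m=1$ and $T=1$. For all $q$ let $A_q$, $G_q$, $Q_q$, $\Sigma_q$ be zero, $R_q=1$ and $\Gamma_q=I_2$. Let $H_5=I_2$, $H_q=0$ for $q\le4$, and
\[
B_1=\binom10,\quad B_2=\binom11,\quad B_3=\binom01,\quad B_4=\binom1{-1},\quad B_5=0,
\]
so that $W_1+\dots+W_4=3I_2$ and $W_5=0$. The graph is given by
\[
\mathcal N_1=\{1,4,5\},\quad \mathcal N_2=\{2,3,4,5\},\quad \mathcal N_3=\mathcal N_4=\{1,\dots,5\},\quad \mathcal N_5=\{1,2,3,4\},
\]
with $m_{qp}=5$ for $p\in\mathcal N_q$ and $m_{qp}=0$ otherwise. The initial states in cluster 1 are $(0,\pm1)^\top$ with independent fair signs, and all others are zero. The average $\theta$ of the signs has $\E\theta^2=1/\ell$.

\emph{The gains.} Let $U=(I_2,I_2,I_2,I_2,-I_2)$. The fifth block row of $I-\Gamma$ is $-U$, so \eqref{ricS} reads $\dot S=SWS$, $S(1)=\pi_5\Pi^{-1}U^\top U$. Since $UW\Pi^{-1}U^\top=(3/\pi_1)I_2$, its solution is
\[
S(t)=\pi_1g(t)\,\Pi^{-1}U^\top U,\qquad g(t)=\frac1{h^{-1}+3(1-t)} .
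\]
For $q\le4$ we have $P_q=0$, and therefore $\bar L_q=gU$.

\emph{The errors.} Put $\sigma_q=U\xi^q$, and note that $\sigma_3=0$ because $D_3=0$. For $p\le4$, block $p$ of $F\xi^q+\delta$ equals $gW_p(\sigma_p-\sigma_q)$. In the time variable $\tau=\int_0^tg\,ds=\frac13\log(g(t)/g(0))$, equation \eqref{err} gives
\begin{align*}
\frac{d\sigma_1}{d\tau}&=W_2(\sigma_2-\sigma_1)-W_3\sigma_1,&\sigma_1(0)&=0,\\
\frac{d\sigma_2}{d\tau}&=W_1(\sigma_1-\sigma_2),&\sigma_2(0)&=(0,\theta)^\top .
\end{align*}
Let $r=(1-e^{-3\tau})/3$, so that $dr/d\tau=1-3r$. The solution is
\[
\sigma_1=\theta\Big(\frac{\tau+2r}3,\;r\Big)^{\!\top},\qquad
\sigma_2=\theta\Big(\frac{\tau-r}3,\;1\Big)^{\!\top}.
\]
Indeed, both sides of the first equation equal $\theta(1-2r,1-3r)^\top$, and both sides of the second equal $\theta(r,0)^\top$.

\emph{The loss.} We now have $|\bar L_1\xi^1|^2_{W_1}=g^2(B_1^\top\sigma_1)^2\ge g^2\theta^2\tau^2/9$. For $t\in[1-1/h,1]$, we have $g\ge h/4$ and $\tau\ge\frac13\log(3h/4)$. Keeping only this interval and the term $q=1$ in \eqref{main},
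\[
\Delta(\check{\mathbf u})\ge\frac1{h+4}\cdot\frac1h\cdot\frac{h^2}{16}\cdot\frac1\ell\cdot\frac{\log^2(3h/4)}{81}.
\]
Since $h/(h+4)\ge1/3$, this proves \eqref{lower}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
The asymptotic optimality of the distributed controller of \cite{LWZ} follows from one cost identity and one estimate for a linear equation. When the cluster proportions are bounded away from zero, the argument gives the sharp rate $1/N_{\min}$ on every graph. When some proportions vanish, the gains of the small clusters can become large, and the controller can fail. It would be useful to determine for which graphs the bound is uniform over all proportions.

\end{document}
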